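# Almost-Polynomial Conservatism of Tractable Tests for Ellipsoidal Robust LMIs Under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter bounds from below the worst-case conservatism of any tractable test for a robust Linear Matrix Inequality (LMI) with ellipsoidal uncertainty. Consider one ellipsoid, affine dependence, rank-one coefficient matrices, and input length $N$. Under the Exponential Time Hypothesis (ETH), there is a constant $c$ such that no polynomial-time test has conservatism $N^{1/(\ln\ln N)^c}$. Under Gap-ETH, every polynomial-time test loses a power of $N$, with an exponent that depends on its running time. The same bounds hold for the tensor spectral norm and the $2\to4$ matrix norm. For $m$ parameters and coefficients of arbitrary rank, randomized Gap-ETH also excludes constant conservatism in time $2^{o(m)}N^{O(1)}$. The proofs rest on a family of robust LMIs whose margin is an explicit function of the clique number of a graph.**

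***Index Terms*—Linear matrix inequalities, robust semidefinite programming, S-procedure, hardness of approximation.**

## I. Introduction

Many analysis and design problems for uncertain systems ask for a point of the set
$$S_{\mathcal X}\doteq\{X\in\mathcal X: L(X,\mathbf w)\prec0,\ \forall\mathbf w\in\mathcal W\},$$
where $L$ is an $n\times n$ LMI in $X$ and $\mathcal W\subset\mathbb R^m$ describes the uncertainty [2]. This set is usually replaced by a tractable inner approximation. The conservatism of the approximation is the factor by which $\mathcal W$ must be enlarged before robust feasibility guarantees acceptance. For interval uncertainty and affine dependence, the matrix cube theorem [3] bounds this factor in terms of the ranks of the coefficient matrices. For rank at most two the bound is $\pi/2$, whatever the size of the problem.

No comparable guarantee is known for ellipsoids. Alamo, Mammarella, Dabbene and Sznaier [1] strengthen the matrix S-lemma [4] with matrix multipliers and skew-symmetric variables. They prove exactness for one affine parameter, report substantial numerical gains for several, and propose further reduction of conservatism as future work. The classical guarantee for one ellipsoid and affine dependence is $\sqrt{\min\{m,n\}}$ [5]. This raises the question of whether richer multipliers, or any other tractable method, can avoid a loss that grows like a power of the dimension.

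The known lower bounds leave this open. Exact verification is NP-hard [6], [7]. Building on [8], Barak *et al.* [9] showed that ETH excludes polynomial-time approximation of the $2\to4$ norm, a special case of our problem, within $\exp((\ln N)^\theta)$ for $\theta<1/2$. To our knowledge, this is the largest factor previously excluded under ETH. Stronger gaps for particular relaxations are discussed in [10], and size bounds for related semidefinite formulations appear in [11], but these do not apply to arbitrary algorithms. Recent approximation algorithms are given in [10], [12].

In this letter we prove the following.

- For one ellipsoid and rank-one coefficients, ETH excludes conservatism $N^{1/(\ln\ln N)^c}$ in polynomial time, and Gap-ETH excludes conservatism $N^{o(1)}$.
- For one ellipsoid and general coefficients, randomized Gap-ETH excludes constant conservatism in time $2^{o(m)}N^{O(1)}$.
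- For intersections of many, possibly degenerate, ellipsoids and quadratic dependence, ETH excludes conservatism $m^\delta$ in polynomial time, for an absolute constant $\delta>0$.

The main tool extends the identities of Motzkin and Straus [13] and Nesterov [6] from vertices to cliques of any size. The use of large subsets to amplify a gap comes from birthday repetition [14]. Bounds of the same shape as our first one were obtained by Manurangsi [15] for the densest subgraph problem.

Section II states the problem and the complexity assumptions. Section III proves the clique identity, and Section IV adapts it to rank-one coefficients and to few parameters. Section V contains the main results. Section VI compares them with existing tests, and Section VII illustrates the identity.

*Notation:* $\mathcal S^n$ is the set of real symmetric $n\times n$ matrices and $\mathbb I_n$ is the identity. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. Functions on finite sets are treated as vectors, and $\mathbf 1_S$ is the indicator of $S$. A graph $\mathcal G$ has $\nu$ vertices and clique number $\omega$. An $\ell$-clique is a clique with $\ell$ vertices.

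## II. Problem Formulation

As in [1], $L$ is at most quadratic in $\mathbf w$, and the uncertainty set is a bounded intersection
$$\mathcal W=\bigcap_{j=1}^s\{\mathbf w\in\mathbb R^m:\mathbf w^\top Q_j\mathbf w\le1\},\qquad Q_j\succeq0.$$
Our lower bounds hold for fixed $X$, which we omit. All data are rational, and $N$ is the number of bits needed to list all their entries. In particular, $N\ge\max\{m,n\}$.

*Definition 1:* A *test with conservatism* $\gamma\ge1$ is an algorithm that rejects whenever $L(\mathbf w)\not\prec0$ for some $\mathbf w\in\mathcal W$, and accepts whenever $L(\mathbf w)\prec0$ for all $\mathbf w\in\gamma\mathcal W$. The factor $\gamma$ may depend on the size of the input.

Checking membership in an inner approximation of $S_{\mathcal X}$ is a test of this kind. Except in Theorem 4, $\mathcal W$ is the unit ball and
$$L(\mathbf w)=A(\mathbf w)-\mathbb I_n,\qquad A(\mathbf w)=\sum_{i=1}^m w_iA_i,\quad A_i\in\mathcal S^n. \tag{1}$$
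Define
$$\mu(A)\doteq\max_{\|\mathbf w\|\le1}\|A(\mathbf w)\|=\max_{\|x\|=1}\Big(\sum_{i=1}^m(x^\top A_ix)^2\Big)^{1/2}. \tag{2}$$
The robustness margin is $1/\mu(A)$. A test must reject if $\mu(A)\ge1$ and accept if $\mu(A)<1/\gamma$.

### A. Motivating Example: The Discrete Lyapunov Inequality

Consider the system $x^+=A(\mathbf w)x$, a weight $R\succ0$, and the inequality
$$A(\mathbf w)^\top PA(\mathbf w)-P\prec-R,\qquad P\succ0. \tag{3}$$
If $\mu(A)<1/\gamma$, a large multiple of the identity solves (3) on $\gamma\mathcal W$. If $\mu(A)\ge1$, the symmetric matrix $A(\mathbf w)$ has spectral radius at least one for some constant $\mathbf w\in\mathcal W$. Our lower bounds for (1) therefore apply to robust stability analysis, whether it uses common, parameter-dependent or nonquadratic Lyapunov functions.

### B. Complexity Assumptions

ETH states that, for some $c>0$, satisfiability of 3-CNF formulas with $r$ clauses cannot be decided in time $O(2^{cr})$ [16]. Gap-ETH [17], [18] states that, for some $c,\varepsilon>0$, this remains true under the promise that either the formula is satisfiable or every assignment violates at least $\varepsilon r$ clauses. Randomized Gap-ETH also covers bounded-error randomized algorithms.

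We use the following *clique problem*: given a graph and an integer $k$ with $k\le\nu\le Dk$, distinguish $\omega\ge k$ from $\omega\le k/16$. The next lemma is standard.

*Lemma 1:* Under Gap-ETH, there are an integer $D$ and $c_0>0$ such that the clique problem cannot be solved in time $O(e^{c_0k})$. The randomized version also holds. Under ETH, there are positive integers $D,d$ such that it cannot be solved in time $O(e^{k/(\ln k)^d})$.

*Proof:* Take a formula with $r$ clauses that satisfies the promise. Place on its clauses a constant-degree expander whose nontrivial normalized eigenvalues have modulus at most $\varepsilon/2$. For a suitable constant length, at most $1/16$ of the $k=\Theta(r)$ walks of that length avoid any given set of at least $\varepsilon r$ clauses [19].

Following [20], create a vertex for each walk and each noncontradictory choice of one literal from each of its clauses. Join two vertices if their walks differ and their choices are compatible. Then $\nu=O(k)$, and $\omega$ is the largest number of walks whose clauses are all satisfied by one assignment. If $\nu<k$, the formula is unsatisfiable. This proves the claims under Gap-ETH.

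By [21], a formula with $r$ clauses can be converted in polynomial time into an equisatisfiable one with $r(\ln r)^{O(1)}$ clauses that satisfies the promise for an absolute $\varepsilon>0$. This gives the claim under ETH. ∎

## III. Robust LMI Representation of the Clique Number

For integers $a,b\ge0$ and $k\ge a+b$, define
$$\beta(a,b,k)\doteq\binom{a+b}{a}\frac{\binom{k-b}{a}}{\binom ka}=\binom{a+b}{a}\prod_{j=0}^{a-1}\Big(1-\frac b{k-j}\Big).$$
The logarithmic derivative of the product with respect to $k$ is at least $ab/k^2$. Hence
$$\beta(a,b,k)\ge\beta(a,b,k')\,e^{ab(1/k'-1/k)},\qquad a+b\le k'\le k. \tag{4}$$
In particular, $\beta(a,b,k)\ge\beta(a,b,a+b)=1$.

For $a=b=\ell\ge1$, each factor of the product is at most $e^{-\ell/k}$. If $k\ge4\ell$, each factor is at least $e^{-\ell/(k-2\ell)}\ge e^{-2\ell/k}$, and $\binom{2\ell}\ell\ge4^\ell/k$. Thus
$$\beta(\ell,\ell,k)\le4^\ell e^{-\ell^2/k},\qquad\text{and}\qquad\beta(\ell,\ell,k)\ge\frac{4^\ell}ke^{-2\ell^2/k}\ \text{ if }k\ge4\ell. \tag{5}$$

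Let $f$ and $g$ be real functions on the $a$-subsets and the $b$-subsets of a finite set. For $|U|=a+b$, write
$$(f*g)(U)\doteq\sum_{S\subseteq U,\ |S|=a}f(S)\,g(U\setminus S).$$
The following inequality is due to Roos [22]. We include a proof for completeness.

*Lemma 2:* On a set with $k\ge a+b$ elements,
$$\|f*g\|^2\le\beta(a,b,k)\|f\|^2\|g\|^2,$$
with equality for constant $f$ and $g$.

*Proof:* Equality for constants follows by counting. For the inequality, we use induction on $a+b$. The case $ab=0$ is immediate, so let $a,b\ge1$, $\|f\|=\|g\|=1$, and $h=f*g$.

For an element $v$, define on the subsets not containing $v$ the function $f_v(S)=f(S\cup\{v\})$ and the restriction $f^v$ of $f$. Use the same notation for $g$ and $h$, and put $p_v=\|f_v\|^2$, $q_v=\|g_v\|^2$. Then $h_v=f_v*g^v+f^v*g_v$, and
$$\sum_vp_v=a,\qquad\sum_vq_v=b,\qquad\sum_v\|h_v\|^2=(a+b)\|h\|^2.$$
Writing $\beta=\beta(a,b,k)$, we also have
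$$\beta(a-1,b,k-1)=\frac{ak\beta}{(a+b)(k-b)},\qquad\beta(a,b-1,k-1)=\frac{bk\beta}{(a+b)(k-a)}.$$

For $p,q\in[0,1]$, set
$$x=\sqrt{\frac pa},\quad\bar x=\sqrt{\frac{1-p}{k-a}},\quad y=\sqrt{\frac qb},\quad\bar y=\sqrt{\frac{1-q}{k-b}},$$
and, for $c\in[0,ab]$,
$$\Phi(p,q)=(ax\bar y+b\bar xy)^2+(ab-c)(x\bar y-\bar xy)^2+c(xy-\bar x\bar y)^2.$$
The triangle inequality and the induction hypothesis bound $\|h_v\|^2$ by $k\beta/(a+b)$ times the first square at $(p_v,q_v)$. Therefore
$$\|h_v\|^2\le\frac{k\beta}{a+b}\,\Phi(p_v,q_v). \tag{6}$$

The terms in $x\bar xy\bar y$ cancel, so $\Phi$ is a linear combination of $1,p,q,pq$. The coefficient of $pq$ is negative at $c=0$. At $c=ab$ it equals
$$\Big(1-\frac a{k-b}\Big)\Big(1-\frac b{k-a}\Big)\ge0.$$
Choose $c$ so that this coefficient vanishes. Then $\Phi$ is affine, and
$$\sum_v\Phi(p_v,q_v)=k\,\Phi(a/k,b/k)=(a+b)^2/k.$$
Summing (6) over $v$ gives $\|h\|^2\le\beta$. ∎

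We now associate a robust LMI with a graph $\mathcal G$ and integers $a,b\ge1$ with $a+b\le\nu$. It has one parameter $w_S$ for each $a$-subset $S$ of vertices. Let $B_S$ have rows indexed by the $(a+b)$-subsets $U$ and columns indexed by the $b$-subsets $T$, and set
$$(B_S)_{U,T}=\begin{cases}1&\text{if }U=S\cup T\text{ and }U\text{ is a clique},\\0&\text{otherwise},\end{cases}\qquad A_S=\begin{bmatrix}0&B_S^\top\\B_S&0\end{bmatrix}. \tag{7}$$

*Theorem 1:* The matrices (7) satisfy $\mu(A)^2=\beta(a,b,\omega)$ if $\omega\ge a+b$, and $\mu(A)=0$ otherwise.

*Proof:* If $\omega<a+b$, all the matrices vanish. Otherwise $\mu(A)>0$. By the arithmetic-geometric mean inequality, $\mu(A)$ is the maximum of
$$\tau(\mathbf w,x,y)=\sum_{\substack{U\text{ clique}\\|U|=a+b}}\ \sum_{\substack{S\subseteq U\\|S|=a}}w_S\,x_{U\setminus S}\,y_U$$
subject to $\|\mathbf w\|^2+\|x\|^2+\|y\|^2=3$. Only coordinates indexed by cliques occur in $\tau$, so the others vanish at a maximizer.

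For a vertex $v$, let $n_v$ be the sum of the squares of all coordinates of $\mathbf w,x,y$ whose index contains $v$. Choose a maximizer for which $C=\{v:n_v>0\}$ has the fewest elements.

Suppose that two distinct vertices $u,v\in C$ are not adjacent. For $\theta\in[-1/n_v,1/n_u]$, multiply the coordinates containing $u$ by $\sqrt{1+\theta n_v}$, and those containing $v$ by $\sqrt{1-\theta n_u}$. No clique contains both vertices, so the norm constraint is preserved.

In each monomial of $\tau$, a vertex of $U$ occurs in exactly two of the three indices, and $U$ contains at most one of $u,v$. Hence $\tau$ is affine in $\theta$. It is maximal at the interior point $\theta=0$, so it is constant. An endpoint then gives a maximizer with a smaller set $C$, a contradiction.

Thus $C$ is a clique, and $|C|\ge a+b$ because $\tau>0$. On $C$ we have $\tau=y^\top(\mathbf w*x)$. Lemma 2 and (4) give $\mu(A)^2\le\beta(a,b,\omega)$. Constant functions on the subsets of a maximum clique attain this value. ∎

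*Remark 1:* For $a=b=1$, Theorem 1 gives $\mu(A)^2=2(1-1/\omega)$, a form of the identity in [6]. The shift of weight between two vertices is the device of [13]. The theorem shows that the margin remains exactly computable for large $a$ and $b$, where (4) makes it exponentially sensitive to $\omega$.

## IV. Families of Hard Robust LMIs Over an Ellipsoid

### A. Rank-One Coefficients

Let $f$ be a real function on the $\ell$-cliques of $\mathcal G$. For $\sigma\in\{0,1,2\}^\nu$, define
$$h_f(\sigma)=\sum_{\mathbf 1_S+\mathbf 1_T=\sigma}f(S)f(T),\qquad E(f)=\sum_\sigma h_f(\sigma)^2,$$
where $(S,T)$ runs over ordered pairs of $\ell$-cliques. Put $\Lambda=\max_{\|f\|\le1}E(f)$.

*Proposition 1:* We have $\Lambda\le4^\ell e^{-\ell^2/(4\omega)}$. If $\omega\ge2\ell$, then also $\Lambda\ge\beta(\ell,\ell,\omega)$.

*Proof:* For the lower bound, take $f$ constant on the $\ell$-subsets of a maximum clique and zero elsewhere. Keep only the terms with $\sigma\in\{0,1\}^\nu$, and use the equality case of Lemma 2.

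For the upper bound, we may assume $\omega\ge\ell$, $f\ge0$ and $\|f\|=1$. Let $r(\sigma)$ be the number of terms in $h_f(\sigma)$. The sums below run over those $\sigma$ with $r(\sigma)>0$. By the Cauchy–Schwarz inequality,
$$\sum_\sigma\frac{h_f(\sigma)^2}{r(\sigma)}\le\sum_{S,T}f(S)^2f(T)^2=1. \tag{8}$$

Take two copies of $\mathcal G$ and add all edges between them. The new graph has clique number $2\omega$, and its cliques are the pairs $(C_1,C_2)$ of cliques of $\mathcal G$. On its $\ell$-subsets, define $\tilde f(S_1,S_2)=f(S_1\cup S_2)$ if $S_1\cup S_2$ is an $\ell$-clique of $\mathcal G$, and $\tilde f(S_1,S_2)=0$ otherwise. Each $\ell$-clique has $2^\ell$ ordered partitions into two parts, so $\|\tilde f\|^2=2^\ell$.

Let $C_1,C_2$ be $\ell$-cliques and $\sigma=\mathbf 1_{C_1}+\mathbf 1_{C_2}$. For a pair $(S,T)$ occurring in $h_f(\sigma)$, put
$$S_1=S\cap C_1,\qquad S_2=S\setminus C_1\subseteq C_2,\qquad T_j=C_j\setminus S_j.$$
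Then $\mathbf 1_{T_1}+\mathbf 1_{T_2}=\mathbf 1_T$, so $\tilde f(S_1,S_2)\tilde f(T_1,T_2)=f(S)f(T)$. Different pairs $(S,T)$ give different pairs $(S_1,S_2)$. Hence
$$(\tilde f*\tilde f)(C_1,C_2)\ge h_f(\sigma).$$
Square this inequality and sum over $C_1,C_2$. Theorem 1, applied to the new graph with $a=b=\ell$, yields
$$\sum_\sigma r(\sigma)h_f(\sigma)^2\le\beta(\ell,\ell,2\omega)\|\tilde f\|^4=4^\ell\beta(\ell,\ell,2\omega). \tag{9}$$
By Cauchy–Schwarz, $E(f)^2$ is at most the product of the left sides of (8) and (9). By (5), this product is at most $16^\ell e^{-\ell^2/(2\omega)}$. ∎

*Lemma 3:* Suppose that $4\ell\le\nu$. In time $(\nu/\ell)^{O(\ell)}$ one can construct an integer $J\ge1$ and vectors $z_i$ with entries in $\{0,\pm1\}$ such that the matrices $A_i=z_iz_i^\top$ satisfy $\mu(A)^2=6J\Lambda$.

*Proof:* Let $J=4^\rho$ be the smallest power of four exceeding $\sum_{j<4\ell}\binom\nu j3^j$. Then $J=(\nu/\ell)^{O(\ell)}$. Choose $c_1,\ldots,c_\nu\in\mathbb F_4^\rho$ successively, so that none is a linear combination of fewer than $4\ell$ of its predecessors. The choice of $J$ makes this possible by exhaustive search.

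Any $4\ell$ of these vectors are linearly independent. For uniform $\xi\in\mathbb F_4^\rho$, the symbols $\xi^\top c_v$ are therefore uniform and $4\ell$-wise independent. Rename the four symbols as the fourth roots of unity. This gives a list of $J$ vectors $\zeta\in\{\pm1,\pm\mathrm i\}^\nu$.

Put $F(\zeta)=\sum_Sf(S)\prod_{v\in S}\zeta_v$, so that $F(\zeta)^2=\sum_\sigma h_f(\sigma)\zeta^\sigma$. The difference of two exponents in this sum has at most $4\ell$ nonzero entries, all in $[-2,2]$. The monomials are thus orthonormal for the average over the list, and
$$\sum_\zeta|F(\zeta)|^4=J\,E(f).$$

Writing $F(\zeta)=x+\mathrm iy$, we have
$$6|F(\zeta)|^4=4x^4+4y^4+(x+y)^4+(x-y)^4.$$
The right side is a sum of ten fourth powers of linear forms in $f$ with coefficients in $\{0,\pm1\}$. Let the $z_i$ be the coefficient vectors of these $10J$ forms, extended by zeros to all $\ell$-subsets. The claim follows from (2). ∎

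### B. Few Parameters

The next lemma reduces the number of parameters. It uses the concentration and net argument of Milman's proof of Dvoretzky's theorem.

*Lemma 4:* Let $A_1,\ldots,A_M\in\mathcal S^n$ have norm at most one, and let $m\ge100$. Set $A'_j=\sum_i\Xi_{ij}A_i$ for $j=1,\ldots,m$, where the $\Xi_{ij}$ are independent uniform signs. With probability at least $0.9$,
$$\tfrac12\sqrt m\,\mu(A)\le\mu(A')\le16\sqrt m\,\mu(A)+3\sqrt{M\ln(2n)}.$$

*Proof:* Assume $\mu=\mu(A)>0$, and let $x$ attain the maximum in (2). The sum $\sum_j(x^\top A'_jx)^2$ has mean $m\mu^2$ and variance at most $2m\mu^4$. By Chebyshev's inequality, the lower bound fails with probability at most $32/(9m)$.

For the upper bound we use two facts about independent uniform signs $\epsilon_j$.

- For $C_j\in\mathcal S^n$, we have $\mathbb E\|\sum_j\epsilon_jC_j\|\le(2\ln(2n)\|\sum_jC_j^2\|)^{1/2}$ [23].
- A convex $\mu$-Lipschitz function of the signs exceeds its mean by more than $u$ with probability at most $e^{-u^2/(8\mu^2)}$ [24].

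Fix a unit vector $\mathbf w$. The function $\Xi\mapsto\|A'(\mathbf w)\|=\|A(\Xi\mathbf w)\|$ is convex and $\mu$-Lipschitz in the Frobenius norm. Except with probability $e^{-8m}$, it is therefore at most $\sqrt{2M\ln(2n)}+8\sqrt m\,\mu$.

The unit sphere has a $1/2$-net with at most $5^m$ points, and $\mu(A')$ is at most twice the maximum over this net. A union bound completes the proof. ∎

## V. Limits of Tractable Approximations of the Robust Feasibility Set

We can now state the main result.

*Theorem 2:* Consider (1) on the unit ball, with positive semidefinite $A_i$ of rank at most one.

1. Under ETH, there is $c>0$ such that no polynomial-time test has conservatism $O(N^{1/(\ln\ln N)^c})$.
2. Under Gap-ETH, there is $c>0$ such that, for every $K\ge2$, no test running in time $O(N^K)$ has conservatism $O(N^{c/(K\ln^2K)})$.
3. Under ETH, if $0\le\theta<1$ and $\eta<2-\theta$, no test running in time $\exp(O((\ln N)^\eta))$ has conservatism $\exp(O((\ln N)^\theta))$.

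*Proof:* Take an instance of the clique problem with $k$ large. Choose an integer $t$ with $8\le t\le\sqrt k$, and put $\ell=\lceil k/t\rceil\le k/4$. Construct the matrices of Lemma 3 and divide them by
$$q=\big\lfloor\sqrt{6J\beta(\ell,\ell,k)}\big\rfloor\ge\tfrac12\sqrt{6J\beta(\ell,\ell,k)}.$$
Since $\nu/\ell\le Dt$, both $N$ and the construction time are at most
$$\exp(C_1k\ln t/t), \tag{10}$$
where $C_1$ depends only on $D$.

If $\omega\ge k$, Proposition 1 and (4) give $\mu(A)\ge1$. If $\omega\le k/16$, Proposition 1 and (5) give
$$\mu(A)^2\le\frac{4\cdot4^\ell e^{-4\ell^2/k}}{\beta(\ell,\ell,k)}\le4k\,e^{-2k/t^2}.$$
A test with conservatism $\gamma$ therefore solves the clique problem whenever
$$\ln\gamma<k/t^2-\ln(2\sqrt k). \tag{11}$$
It remains to choose $t$ so that Lemma 1 is contradicted.

*Statement 1.* Take $t=\lceil(\ln k)^{d+1}\rceil$ and $c=2d+3$. By (10), the total time is $\exp(o(k/(\ln k)^d))$, and $\ln N\le k$. The function $x/(\ln x)^c$ is eventually increasing, so $\ln\gamma\le k/(\ln k)^c+O(1)$. This implies (11).

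*Statement 2.* Take $t=\lceil C_2K\ln K\rceil$. For a large constant $C_2$ independent of $K$, we have $KC_1\ln t/t\le c_0$, so the total time is $O(e^{c_0k})$. If $\gamma=O(N^\delta)$ with $\delta\le1/(2C_1t\ln t)$, then $\ln\gamma\le k/(2t^2)+O(1)$, and (11) holds. Finally, $t\ln t=O(K\ln^2K)$.

*Statement 3.* Take $t=\lceil k^\alpha\rceil$, with rational $\alpha>0$ slightly below $(1-\theta)/(2-\theta)$. Then $\theta(1-\alpha)<1-2\alpha$ and $\eta(1-\alpha)<1$. Since $\ln N=O(k^{1-\alpha}\ln k)$, the first inequality gives (11). The second makes the total time $\exp(k^{1-\Omega(1)})$. ∎

*Corollary 1:* The statements of Theorem 2 hold, with other constants, for the factor within which one can approximate the spectral norm of an order-three tensor or the $2\to4$ norm of a matrix. This is so even for entries in $\{0,\pm1\}$.

*Proof:* Take the matrices of Lemma 3 before division by $q$. By (2), $\mu(A)$ is the spectral norm of the tensor with slices $A_i$. It is also the square of the $2\to4$ norm $\max_{\|x\|=1}(\sum_i(z_i^\top x)^4)^{1/4}$ of the matrix with rows $z_i^\top$. ∎

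The next theorem concerns the dependence of the running time on the number of parameters.

*Theorem 3:* Assume randomized Gap-ETH, and consider (1) on the unit ball with no rank restriction. For every $K\ge1$ there is $C>0$ such that, for every constant $\gamma\ge2$, no test with conservatism $\gamma$ runs in time $O(2^{m/\gamma^C}N^K)$.

*Proof:* Take an instance of the clique problem with $k$ large, and a constant integer $t\ge8$. Put
$$a=\lceil t\ln(80\gamma)\rceil,\qquad b=\lceil k/t\rceil,\qquad\beta=\beta(a,b,k),$$
so that $a\le b\le k/4$. Form the $M=\binom\nu a$ matrices (7). Each has at most one nonzero entry per row and column, so its norm is at most one. By Theorem 1 and (4), $\mu(A)\ge\sqrt\beta$ if $\omega\ge k$, and $\mu(A)\le\sqrt\beta\,e^{-a/t}$ if $\omega\le k/16$.

The product formula gives $\beta\ge(b/2)^a/a!$, and hence $M\le(2Dt)^a\beta$. Also $\ln(2n)\le2Dk$, because $n\le2^\nu$. With $m=2Dk(4Dt)^a$, it follows that
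$$M\ln(2n)\le m\beta\,e^{-2a/t}.$$

Apply Lemma 4 and divide the resulting matrices by $\lfloor\sqrt{m\beta}/2\rfloor\ge\sqrt{m\beta}/4$. With probability at least $0.9$, we obtain $\mu(A')\ge1$ in the first case and $\mu(A')\le76e^{-a/t}<1/\gamma$ in the second. The test thus solves the clique problem with bounded error.

For large $k$, the input length and the construction time again obey a bound of the form (10), with $C_1$ depending only on $D$. Choose $t$, depending on $K$ but not on $\gamma$, so that $KC_1\ln t/t\le c_0/2$. Since $\gamma\ge2$, we have $m\le\gamma^{C'}k$ with $C'$ independent of $\gamma$. Choose $C\ge C'$ such that $2^{C'-C}\le c_0/2$. The total time is then $O(e^{c_0k})$, contrary to Lemma 1. ∎

For intersections of ellipsoids, we obtain a power of $m$ that does not depend on the running time. Hardness by a power of $\ln s$ is known for related geometric problems [25]. The point here is that $m$ is itself polynomial in $\ln s$.

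*Theorem 4:* Under ETH, there is $\delta>0$ such that no polynomial-time test for intersections of possibly degenerate ellipsoids has conservatism $O(m^\delta)$. This holds for $n=1$ and convex quadratic $L$.

*Proof:* A projection game consists of a bipartite graph with edge set $\mathcal E$ and no isolated vertices, left and right alphabets $\Sigma,\Sigma'$, and maps $\pi_e:\Sigma\to\Sigma'$. A labeling satisfies an edge $e$ if $\pi_e$ sends its left label to its right label.

We use the following consequence of [26]. There is $c_1\ge1$ such that, for every sufficiently small fixed $\eta>0$, a formula with $r$ clauses ($r$ large) can be converted in time $\exp(O(r^{c_1\eta}))$ into a game with
$$|\mathcal E|\le r^{c_1},\qquad|\Sigma'|\le r^{c_1\eta},\qquad\ln|\Sigma|\le r^{c_1\eta}.$$
If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\varepsilon=r^{-\eta}$ of them.

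Fix such an $\eta\le1/(2c_1+4)$ and put $p=\lceil r^{(c_1+2)\eta}\rceil$. Give each right vertex $v$ a block of parameters $\mathbf w_v\in\mathbb R^{\Sigma'}$, and let $v(e)$ be the right end of $e$. Define $\mathcal W$ by the constraints $\|\mathbf w_v\|_1\le1$ and
$$\sum_{j=1}^p|w_{v(e_j),\lambda_j}|\le1+\max_{\alpha\in\Sigma}\#\{j:\pi_{e_j}(\alpha)=\lambda_j\}, \tag{12}$$
for all sequences $e_1,\ldots,e_p$ of edges with a common left end and all $\lambda_j\in\Sigma'$. Expanding the absolute values gives constraints $(z^\top\mathbf w)^2\le1$, which have the required form. Let
$$L(\mathbf w)=\varphi(\mathbf w)-1,\qquad\varphi(\mathbf w)=\frac1{|\mathcal E|}\sum_{e}\|\mathbf w_{v(e)}\|^2.$$
We have $m\le r^{2c_1}$. Both $N$ and the construction time are $\exp(O(\sqrt r\ln r))$.

If a labeling satisfies all edges, the indicators of its right labels form a point of $\mathcal W$ with $\varphi=1$. The test must then reject.

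Otherwise, take any $\mathbf w\in\mathcal W$ and label each $v$ by a coordinate of $\mathbf w_v$ of largest modulus. Draw a left vertex with probability proportional to its degree, and then $p$ independent uniform edges at that vertex. Average (12) with these labels. Since $\|\mathbf w_v\|^2\le\|\mathbf w_v\|_\infty$, Hoeffding's bound on the expected maximum of $|\Sigma|$ centered sample means [24] gives
$$\varphi(\mathbf w)\le\frac1p+\varepsilon+\sqrt{\frac{\ln|\Sigma|}{2p}}\le3\varepsilon.$$
The test must accept if $3\varepsilon\gamma^2<1$. This holds for large $r$ when $\gamma=O(m^\delta)$ and $\delta=\eta/(8c_1)$. A polynomial-time test would therefore contradict ETH. ∎

## VI. Comparison With the S-Procedure and Vertex Tests

For (1) on the unit ball, take the multiplier $H=\frac12\mathbb I_n$ and zero skew-symmetric variables in [1, Theorem 2]. By a Schur complement, the condition becomes $\sum_iA_i^2\prec\mathbb I_n$. Since $\|A_i\|\le\mu(A)$, it holds whenever $\sqrt m\,\mu(A)<1$. Polynomial conservatism is thus attained in polynomial time.

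Under Gap-ETH, Theorem 2 shows that no tractable enlargement of the family of multipliers makes the worst-case loss subpolynomial. In particular, the matrix cube theorem has no tractable ellipsoidal counterpart, even for rank one.

Vertex tests give a second comparison. For $\gamma\ge2$, split the parameters into $p=\lfloor\gamma^2/4\rfloor$ blocks of size at most $\lceil m/p\rceil$. In a block of size $j$, consider the $2^{O(j)}$ points of $\lceil\sqrt j\rceil^{-1}\mathbb Z^j$ of norm at most two. Their convex hull contains the unit ball of that block.

After multiplication by $\sqrt p$, the points from all blocks have a convex hull lying between $\mathcal W$ and $\gamma\mathcal W$. Checking the LMI at these points gives conservatism $\gamma$ in time $2^{O(m/\gamma^2)}N^{O(1)}$. By Theorem 3, under randomized Gap-ETH this exponential dependence is optimal up to the power of $\gamma$.

## VII. Numerical Example

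The table evaluates Theorem 1 for two graphs with clique numbers $20$ and $40$. The values depend on no other property of the graphs.

| $a=b$ | $\mu(A)$ for $\omega=20$ | $\mu(A)$ for $\omega=40$ | Ratio |
|---|---|---|---|
| 1 | 1.378 | 1.396 | 1.013 |
| 5 | 6.986 | 11.150 | 1.596 |
| 10 | 1 | 80.92 | 80.92 |

The classical construction, in the first row, separates the two margins by about one percent. Parameters indexed by larger subsets separate them by a large factor.

## VIII. Conclusion

We determined the exact margin of a family of robust LMIs built from cliques, and used it to limit all tractable tests for ellipsoidal uncertainty. With one ellipsoid and rank-one coefficients, the worst-case conservatism is at least almost polynomial under ETH and at least polynomial under Gap-ETH. The latter exponent depends on the running time of the test. We do not obtain a fixed exponent for one ellipsoid, or comparable bounds from $\mathrm P\ne\mathrm{NP}$ alone.
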